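# The Limits of Conic Step Prediction: Sharp Worst-Case Bounds for BFGS with Shortened Steps on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**The Limits of Conic Step Prediction.** A conic model can be used to predict a factor by which the BFGS step is shortened. We determine how much shortening can gain in the worst case on strictly convex quadratics, when the initial Hessian approximation lies between the Hessian and $\kappa$ times the Hessian. Fix the dimension $n\ge2$, let $\kappa\to\infty$, and put $K=\log\kappa/(2\log\varphi)$, where $\varphi$ is the golden ratio. On one explicit quadratic, every sequence of step lengths in $(0,1]$ needs at least $(\lfloor n/2\rfloor-o(1))K$ iterations to halve the error in the function value. A rule using only the lengths $1$ and $1/2$ meets this bound, within any prescribed factor greater than one, on all quadratics of the class. The worst case for unit steps is $(n-1+o(1))K$. With a smaller constant, the lower bound also holds for Sheng's conic interpolation methods with bisection and any fixed safeguard region.

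*AMS Subject Classifications:* 65K05, 90C53

*Key words:* Conic model, BFGS method, step length, lower bound, conjugate gradients.

**Die Grenzen konischer Schrittweitenvorhersage.** Wir betrachten streng konvexe quadratische Funktionen in fester Dimension $n\ge 2$. Die Startmatrix liege zwischen der Hesse-Matrix und ihrem $\kappa$-fachen. Für $\kappa\to\infty$ braucht das BFGS-Verfahren zur Halbierung des Fehlers im Funktionswert schlimmstenfalls $(n-1+o(1))K$ Schritte der Länge eins. Bei bester Wahl der Schrittweiten in $(0,1]$ sind es $(\lfloor n/2\rfloor+o(1))K$ Schritte.

## 1. Introduction

Let $f$ be a strictly convex quadratic on $\mathbb R^n$, $n\ge2$, with Hessian $A$ and least value $f^*$. Write $f_k=f(x_k)$, $g_k=f'(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We study the iteration

$$x_{k+1}=x_k-\theta_kH_kg_k,\tag{1.1}$$

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{\alpha_ks_k^Ty_k}.\tag{1.2}$$

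For $\alpha_k\equiv1$ this is the BFGS method. With exact line searches it terminates within $n$ steps, but one would prefer to choose $\theta_k$ without searching.

Conic models were introduced by Davidon [2] and related to BFGS by Sorensen [14]. Sheng [13] used the model

$$c(x_k+s)=f_k+\frac{g_k^Ts}{1-a^Ts}+\frac12\,\frac{s^TH_k^{-1}s}{(1-a^Ts)^2}\tag{1.3}$$

to predict the step length $(1-a^TH_kg_k)^{-1}$. He takes $a=tg_k$ or $a=tg_{k-1}$ with $t\le0$, ties $\alpha$ to $t$ by the condition $c(x_{k-1})=f_{k-1}$, and confines $\alpha$ to a region $[\rho_1,\rho_2]$. The choice $t=0$ gives the scaling of Yuan [15]. Sheng proved local Q-superlinear convergence and asked for the best region. His predicted factor is designed not to exceed one, and his bisection search can only shorten the step further. We ask how much any method of this kind can gain.

**Basic Assumption:** For some $\kappa\ge3$,

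$$\kappa^{-1}A^{-1}\preceq H_0\preceq A^{-1}.\tag{1.4}$$

This holds for $H_0=I/L$ when the spectrum of $A$ lies in $[L/\kappa,L]$. We shall see that Sheng's methods then satisfy

$$0<\theta_k\le1,\qquad 1\le\alpha_k\le\rho\tag{1.5}$$

with $\rho=\rho_2$. Given $0<\varepsilon\le1/2$, let $N$ be the first index with $f_N-f^*\le\varepsilon(f_0-f^*)$. Put

$$\varphi=\frac{1+\sqrt5}2,\qquad K=\frac{\log\kappa}{2\log\varphi}\approx2.39\log_{10}\kappa .$$

Powell [10] analysed unit steps in two variables, and the logarithmic count for that case goes back to him. For unit steps in $n$ variables, Rodomanov and Nesterov [12, Theorem 4.2] proved under (1.4) that

$$f_k-f^*\le\kappa\,[2(\kappa^{n/k}-1)]^k(f_0-f^*).$$

This bound takes effect only after about $2.47\,n\log\kappa$ iterations. Upper bounds for inexact line searches are given in [7], [11]. Lower bounds obtained by comparison with conjugate gradients, such as [3, Proposition 4.1], cannot exceed $n$ iterations. We know of no earlier lower bound of order $n\log\kappa$ for adaptively chosen steps.

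For BFGS, with $n$ and $\varepsilon$ fixed and $\kappa\to\infty$, we obtain the following worst cases under (1.4).

| Step lengths | Worst-case $N$ | Proof |
|---|---|---|
| $\theta_k\equiv1$ | $(n-1+o(1))K$ | Theorems 3.2, 5.2 |
| best choice in $(0,1]$ | $(\lfloor n/2\rfloor+o(1))K$ | Theorems 3.1, 4.2 |
| best choice in $(0,1+\eta]$, $0<\eta\le1$ | at most $n(\lceil2/\eta\rceil+1)$ | Section 6 |

The second line is the main result. Its lower bound holds even if the steps are chosen with full knowledge of $f$. Its upper bound uses one gradient per iteration and no line search. Under (1.4) the unit step never passes the minimizer on the search line. Nevertheless, shortening some steps improves the worst case by the factor $(n-1)/\lfloor n/2\rfloor$, which is $2$ for odd $n$, and no shortening rule does better.

The lower bound rests on two facts. First, the distance to the minimizer on the search line grows by at most a factor $\varphi$ per iteration, up to a constant. Second, the iterates must stay close to a staircase that records the conjugate gradient process. A suitable staircase forces the distance to collapse and grow again $\lfloor n/2\rfloor$ times.

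Section 2 derives the one-step relations. Section 3 presents the new step rule and the upper bounds. Sections 4 and 5 contain the lower bounds for shortened and unit steps, and Section 6 gives final remarks.

Throughout, arithmetic is exact, $\|\cdot\|$ is the $l_2$-norm, and the Basic Assumption is in force.

## 2. Shortened Steps on a Quadratic

The iteration (1.1), (1.2) is affine invariant, so in the proofs we take $f(x)=\frac12\|x\|^2$. Then $g_k=x_k$, $y_k=s_k$ and $\kappa^{-1}I\preceq H_0\preceq I$. For $x_k\ne0$ define

$$\pi_k=\|H_kx_k\|,\quad u_k=H_kx_k/\pi_k,\quad P_k=I-u_ku_k^T,\quad G_k=I-H_k,$$

$$\gamma_k=x_k^TH_kx_k,\quad \xi_k=u_k^Tx_k=\gamma_k/\pi_k,\quad \delta_k=1-\pi_k/\xi_k,$$

$$e_k=u_k^TG_ku_k,\quad v_k=P_kG_ku_k,\quad \tau_k=1-\theta_k(1-\delta_k).$$

Here $\xi_k$ is the distance to the minimizer on the search line. The exact step length is $1/(1-\delta_k)=u_k^TH_k^{-1}u_k$. The update becomes

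$$H_{k+1}=P_kH_kP_k+\alpha_k^{-1}u_ku_k^T.\tag{2.1}$$

Under (1.5) it follows that $0\prec H_k\preceq I$. Hence $\pi_k^2\le\gamma_k\le\xi_k^2\le\|x_k\|^2$ and $0\le\delta_k\le\tau_k<1$. Substituting $P_kx_k=x_k-\xi_ku_k$ gives

$$x_{k+1}=\tau_k\xi_ku_k+P_kx_k,\quad H_{k+1}P_kx_k=\xi_kv_k,\quad (P_kx_k)^TH_{k+1}P_kx_k=\xi_k^2(\delta_k-e_k).\tag{2.2}$$

Therefore

$$\gamma_{k+1}=\xi_k^2\Big(\frac{\tau_k^2}{\alpha_k}+\delta_k-e_k\Big),\quad \pi_{k+1}^2=\xi_k^2\Big(\frac{\tau_k^2}{\alpha_k^2}+\|v_k\|^2\Big),\quad \delta_k-e_k=v_k^TH_{k+1}^{-1}v_k\ge\|v_k\|^2.\tag{2.3}$$

In particular $\tau_k>0$ unless $x_{k+1}=0$. Formulas involving these quantities are understood to refer to nonzero iterates.

**Lemma 2.1.** *Let $a$ and $\alpha$ be chosen as in Sheng's scheme, with any $t\le0$ and $\alpha\le\rho_2$, and let the line search only shorten steps. If $\theta_0\le1$, then (1.5) holds with $\rho=\rho_2$.*

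*Proof:* By induction let $H_k\preceq I$ and $\theta_k\le1$. Then $g_k^Ts_k<0$ and $g_{k+1}^Ts_k\le0$, so the model at $x_{k+1}$ has $b=1+a^Ts_k\ge1$. Since $f_k-f_{k+1}=\frac12s_k^Ty_k-g_{k+1}^Ts_k$, the interpolation condition reads

$$\alpha_k=b^2-2b(b-1)\,g_{k+1}^Ts_k/s_k^Ty_k\ge1.$$

Moreover $g_k^TH_{k+1}g_{k+1}=\gamma_{k+1}-g_{k+1}^Ts_k/\alpha_k\ge0$. Thus $a^TH_{k+1}g_{k+1}\le0$ for both choices of $a$, and $\theta_{k+1}\le1$. Resetting $(\alpha,t)$ to $(1,0)$, or clipping $t$ or $\theta$ as in [13], preserves these inequalities. ∎

**Lemma 2.2.** *Assume (1.5), and let $V_k=(\varphi+\delta_k)\xi_k$. Then $V_{k+1}\le\rho\varphi V_k$. Consequently, for $j\ge k$,*

$$\xi_j\le\varphi(\rho\varphi)^{j-k}\xi_k,\qquad \|x_k\|^2-\|x_j\|^2\le\varphi(\rho\varphi)^{2(j-k)}\xi_k^2.\tag{2.4}$$

*Proof:* We have $V_{k+1}=\varphi^2\gamma_{k+1}/\pi_{k+1}-\pi_{k+1}$ and $\pi_{k+1}\ge\xi_k\tau_k/\alpha_k$. Omitting the index $k$,

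$$V_{k+1}\le\xi\big[(\varphi^2-1/\alpha)\tau+\alpha\varphi^2\delta/\tau\big]\le\alpha\varphi\xi\,(\tau+\varphi\delta/\tau).$$

The last factor is convex in $\tau\in[\delta,1]$, so it is at most $\max(\delta+\varphi,\,1+\varphi\delta)=\delta+\varphi$. Now use $\varphi\xi_i\le V_i\le\varphi^2\xi_i$ and sum the inequalities $\|x_i\|^2-\|x_{i+1}\|^2\le\xi_i^2$. ∎

For the rest of this section let $\alpha_k\equiv1$ and $0<\theta_k\le1$. Then $H_k\succeq\kappa^{-1}I$, $G_{k+1}=P_kG_kP_k$ and $\det H_{k+1}=\det H_k/(1-\delta_k)$. Thus

$$\prod_{k\ge1}(1-\delta_k)\ge\det H_1\ge\kappa^{-(n-1)}.\tag{2.5}$$

For $k\ge1$, (2.2) gives

$$u_k=\cos\psi_k\,u_{k-1}+\sin\psi_k\,w_k,\qquad w_k=\frac{v_{k-1}}{\|v_{k-1}\|},\qquad \tan\psi_k=\frac{\|v_{k-1}\|}{\tau_{k-1}}.$$

Put

$$q_k=w_k^TG_kw_k,\qquad \nu_k=q_k\cos^2\psi_k,\qquad \lambda_k=\|v_k\|^2/e_k.$$

In these definitions $0/0$ means $0$. Since $G_ku_{k-1}=0$, we have $e_k=q_k\sin^2\psi_k$.

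For $0<\mu\le1/2$ we use $\Phi_k=\log\det(I+G_k/\mu)$, a variant of the determinant potentials of [1], [12]. It is nonnegative, and $\Phi_1\le(n-1)\log(1+1/\mu)$.

**Lemma 2.3.** *For $k\ge1$ we have $\nu_k\le\lambda_k\le q_{k+1}<1$ and $\Phi_{k+1}\le\Phi_k$. Furthermore,*

$$\Phi_k-\Phi_{k+1}\ge\tfrac12\sin^2\psi_k\quad\text{if }\lambda_{k-1}\ge\mu,\tag{2.6}$$

$$\Phi_{i+1}-\Phi_{j+1}\ge\log\frac{\nu_i+\mu}{\nu_j+\mu}\quad\text{for }1\le i<j.\tag{2.7}$$

*Proof:* From $0=u_{k-1}^TG_ku_k=e_k\cos\psi_k+u_{k-1}^Tv_k$ we get $e_k\le\|v_k\|\tan\psi_k$, which gives $\nu_k\le\lambda_k$. The Cauchy–Schwarz inequality gives $G_k\succeq G_ku_ku_k^TG_k/e_k$. Hence $G_{k+1}\succeq\lambda_kw_{k+1}w_{k+1}^T$, also for $k=0$, and so $\lambda_k\le q_{k+1}$. It follows that

$$\exp(\Phi_{k+1}-\Phi_k)=u_k^T(I+G_k/\mu)^{-1}u_k\le1-\frac{\lambda_{k-1}\sin^2\psi_k}{\lambda_{k-1}+\mu}.$$

This proves monotonicity and (2.6). For $k\ge2$, replacing $\lambda_{k-1}$ by $\nu_{k-1}$ bounds the right side by

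$$\frac{\nu_{k-1}\cos^2\psi_k+\mu}{\nu_{k-1}+\mu}\le\frac{\nu_k+\mu}{\nu_{k-1}+\mu},$$

and (2.7) follows. ∎

**Lemma 2.4.** *Let $\theta_k\ge1/2$ for all $k$, and let $0<\sigma\le1/2$. The number of indices $1\le k<N$ with $q_k\lambda_k\le\sigma$ is at most*

$$\frac{2n\log\kappa}{\log(1/\sigma)}+10\log\frac1\varepsilon .$$

*Proof:* Let $p_k=H_kP_{k-1}x_k$, so that $\|p_k\|=\pi_k\sin\psi_k$. By (2.2),

$$\|p_{k+1}\|^2=\|p_k\|^2q_k\lambda_k/(1-\delta_k)^2.$$

Let $j$ be the last index in $[1,N)$ with $\gamma_j<\frac12\|x_j\|^2$, or $j=0$ if there is none. If $j\ge1$, then $(u_{j-1}^Tx_j)^2\le\gamma_j$ gives $\|p_j\|^2\ge\varepsilon\|x_0\|^2/(2\kappa^2)$. With $\|p_1\|\le\|x_0\|$ and (2.5), we obtain

$$\prod_{1\le k<j}q_k\lambda_k\ge\tfrac12\varepsilon\kappa^{-2n}.$$

No factor exceeds one, so at most $\log(2\kappa^{2n}/\varepsilon)/\log(1/\sigma)$ factors are at most $\sigma$. For $j<k<N$ we have $\|x_{k+1}\|^2\le\|x_k\|^2-\theta_k\gamma_k\le\frac34\|x_k\|^2$. Hence $N-j\le4\log(1/\varepsilon)+2$. Add the two counts. ∎

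**Lemma 2.5.** *Let $k\ge1$, $\theta_k=1$ and $x_{k+1}\ne0$. Put $\omega_k=1-(e_k+\|v_k\|^2)/\delta_k$. Then $e_k/\delta_k\le1-\lambda_k$ and*

$$\omega_k\ge\lambda_k^2,\qquad \omega_k\ge1-\tan\psi_{k+1}(\tan\psi_k+\tan\psi_{k+1}),\qquad \frac{\omega_k}{1+\delta_k}\le\delta_{k+1}\le\frac1{1+\delta_k}.\tag{2.8}$$

*If $\nu_k,\nu_{k+1}\ge\mu$, then*

$$\log(V_{k+1}/V_k)\ge\log\varphi-25\log(1/\mu)\,(\sin^2\psi_k+\sin^2\psi_{k+1}).\tag{2.9}$$

*Proof:* Here $\tau_k=\delta_k>0$. By (2.3),

$$\delta_k-e_k\ge\frac{\|v_k\|^2}{1-q_{k+1}}\ge\frac{e_k\lambda_k}{1-\lambda_k}.$$

So $e_k/\delta_k\le1-\lambda_k$, and $\omega_k=1-(1+\lambda_k)e_k/\delta_k\ge\lambda_k^2$. The second bound follows from $e_k\le\|v_k\|\tan\psi_k$ and $\|v_k\|=\delta_k\tan\psi_{k+1}$. Also

$$\gamma_{k+1}=\xi_k^2\delta_k(\delta_k+1-e_k/\delta_k),\quad \gamma_{k+1}-\pi_{k+1}^2=\xi_k^2\delta_k\omega_k,\quad \pi_{k+1}=\xi_k\delta_k/\cos\psi_{k+1}.$$

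As $\omega_k\le1-e_k/\delta_k\le1$, these give the bounds on $\delta_{k+1}=1-\pi_{k+1}^2/\gamma_{k+1}$. They also give $V_{k+1}\ge\varphi\,\omega_k\cos\psi_{k+1}V_k$.

Let $S=\sin^2\psi_k+\sin^2\psi_{k+1}$. If $S\le1/10$, the second bound in (2.8) yields $-\log(\omega_k\cos\psi_{k+1})\le3S$. Otherwise use $\omega_k\cos\psi_{k+1}\ge\mu^{5/2}$. In both cases (2.9) follows. ∎

## 3. A Hybrid Algorithm

By (2.9), unit steps enlarge $\xi_k$ at nearly the best rate while $\nu_k$ is not small. When $\nu_k$ is small, unit steps may destroy what has been gained, but a half step loses at most a factor two. This suggests the following rule.

**Algorithm H**

(1) Choose $0<\mu<\sigma\le1/4$. Set $\theta_0=\theta_1=1/2$ and $k=0$.

(2) Compute $x_{k+1}$ and $H_{k+1}$ from (1.1), (1.2) with $\alpha_k=1$. Stop if $g_{k+1}=0$.

(3) If $k\ge1$, compute

$$c_k=\frac{(s_k^Ty_{k-1})^2}{(s_k^Ty_k)(s_{k-1}^Ty_{k-1})},\qquad \nu_k=\frac{c_k}{1-c_k}\Big(1-\frac{y_k^TH_ky_k}{s_k^Ty_k}\Big),$$

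with $\nu_k=0$ if $c_k=1$. Set $\theta_{k+1}=1$ if $\nu_k\ge\sigma$, set $\theta_{k+1}=1/2$ if $\nu_k<\mu$, and set $\theta_{k+1}=\theta_k$ otherwise.

(4) Increase $k$ by one and go to (2).

*Remark 3.1.* Since $c_k=\cos^2\psi_k$, this $\nu_k$ is that of Section 2. If $H_kg_k$ is not parallel to $s_{k-1}$, the step minimizes a model (1.3) that interpolates $f_{k-1}$: take $a^Ts_{k-1}=0$ and $a^TH_kg_k=1-1/\theta_k$. This $a$ is in general not one of Sheng's two choices.

**Theorem 3.1.** *For every $\eta\in(0,1]$ there are $\sigma,\mu,C$, depending only on $\eta$, such that under the Basic Assumption Algorithm H satisfies*

$$N\le(1+\eta)\lfloor n/2\rfloor K+C\big(n+\log(1/\varepsilon)\big).$$

*Proof:* Choose $\sigma$ with $\log(1/(2\sigma))\ge30/\eta$. Then choose $\mu$ so small that

$$\log(1+1/\mu)\le(1+\eta/4)\log(\sigma/(2\mu)).$$

A *run* is a maximal block $i,\dots,j$ of indices in $[0,N-2]$ with $\theta_k=1$. In a run, $\nu_{i-1}\ge\sigma$ and $\nu_k\ge\mu$ for $i\le k<j$. Except possibly in the last run, $\nu_j<\mu$. Let $R$ be the number of runs and $N_h$ the number of half steps in $[0,N-2]$.

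*Number of runs.* By (2.7), each run but the last lowers $\Phi$ by at least $\log(\sigma/(2\mu))$. At the start of the last run, $\Phi_i\ge\log(q_i/\mu)\ge\log(\sigma/\mu)$. Hence $R\le(1+\eta/4)(n-1)$, and

$$\lceil R/2\rceil\le\lfloor n/2\rfloor+\max(0,R-n+1)\le(1+\eta/2)\lfloor n/2\rfloor.\tag{3.1}$$

*Number of half steps.* Suppose $\theta_{k-1}=\theta_{k+1}=1/2$. Then $\nu_k<\sigma$ and $\tau_{k-1}\ge1/2$. Since $\|v_{k-1}\|^2\le e_{k-1}-e_{k-1}^2\le1/4$, we get $\cos^2\psi_k\ge1/2$ and $q_k\le2\sigma$. The half steps form at most $R+1$ blocks, so Lemma 2.4 gives

$$N_h\le2R+2+\frac{\eta}{15}\,n\log\kappa+10\log(1/\varepsilon).\tag{3.2}$$

*Number of unit steps.* By (2.3), $\xi_{k+1}\ge\sqrt{\gamma_{k+1}}\ge\tau_k\xi_k$. A half step therefore at most halves $\xi$. Call a run long if it has at least three indices. At its last two indices, (2.8) gives $\tau_k=\delta_k\ge\mu^2/2$. At the others, (2.9) applies. So for a long run

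$$(j+1-i)\log\varphi\le\log\frac{\xi_{j+1}}{\xi_i}+C\Big(1+\sum_{k=i}^j\sin^2\psi_k\Big).$$

By (2.6) and the bound on $R$, the last terms add up to at most $Cn$ over all runs, with a new $C$.

For $k'\ge k$ we have $\xi_{k'}^2\le\|x_k\|^2\le\kappa\xi_k^2$. Group the runs in consecutive pairs, with possibly one left over. In each group, apply this inequality from the start of its first long run to the end of its last one. Since $\log2/\log\varphi<3/2$, the number of unit steps is at most

$$\lceil R/2\rceil K+\tfrac32N_h+Cn.$$

Now use (3.1), (3.2) and $n\log\kappa\le3\lfloor n/2\rfloor K$. ∎

We compare this with unit steps. Under (1.4), Algorithm 3.3 of [13] is exactly unit-step BFGS if its first factor is one and its Armijo constant is at most $1/2$.

Given $0<\chi\le1/2$, call an index $k\in[2,N)$ *regular* if $\lambda_{k-1}\ge\mu$ and $\sin\psi_k\le\chi$. For unit steps, Lemma 2.4 and (2.6) bound the number of other indices in $[2,N)$ by

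$$\frac{2n\log\kappa}{\log(1/\mu)}+10\log\frac1\varepsilon+\frac{2n}{\chi^2}\log\Big(1+\frac1\mu\Big).\tag{3.3}$$

If $k$ and $k+1$ are regular, then $\omega_k\ge1-3\chi^2$.

**Theorem 3.2.** *For every $\eta>0$ there is $C$, depending only on $\eta$, such that under the Basic Assumption unit-step BFGS satisfies*

$$N\le(1+\eta)(n-1)K+C\big(n+\log(1/\varepsilon)\big).$$

*Proof:* If $k$ and $k+1$ are regular, (2.8) gives $|\delta_{k+1}-1/(1+\delta_k)|\le3\chi^2$. The map $\delta\mapsto1/(1+\delta)$ is nonexpansive on $[0,1]$, and its iterates converge uniformly to $1/\varphi=1-\varphi^{-2}$. So there are $J$ and $\chi$, depending only on $\eta$, such that

$$-\log(1-\delta_k)\ge\frac{2\log\varphi}{1+\eta/2}$$

whenever $k-J,\dots,k$ are all regular. By (2.5), there are at most $(1+\eta/2)(n-1)K$ such $k$. The number of remaining indices is at most $J+2$ plus $J+1$ times (3.3). Choose $\mu$ small enough. ∎

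## 4. A Lower Bound for All Shortened Steps

We recall some facts about conjugate gradients [6]. Let $H\succ0$, and let $d$ be the dimension of the Krylov space of $(H,x)$. For $j\le d$, let $Q_j$ minimize $\|Q(H)x\|$ among polynomials of degree at most $j$ with $Q(0)=1$, and put $z_j=Q_j(H)x$. Then $z_d=0$, and $z_i^THz_j=0$ for $i\ne j$. Define

$$l_j=\frac1{z_j^THz_j}\ \ (l_d=\infty),\qquad m_j=\|z_j-z_{j+1}\|^2,\qquad S_j=\sum_{i<j}l_iQ_i .$$

For $j<d$ one has

$$Q_{j+1}(h)=Q_j(h)-m_j\,h\,S_{j+1}(h).\tag{4.1}$$

The vectors $b_j=HS_{j+1}(H)x$ are mutually orthogonal, with $\|b_j\|^2=1/m_j$. Consequently

$$L_j:=\sum_{i<j}l_i=\sup_{\deg Q<j}\{2Q(0)-x^THQ(H)^2x\},\qquad M_j:=\sum_{i<j}m_i=\|x\|^2-\|z_j\|^2.\tag{4.2}$$

The *staircase* $\Gamma(H,x)$ is the path in the $(L,M)$-plane that starts at the origin and goes right by $l_0$, up by $m_0$, right by $l_1$, and so on. It ends in a horizontal ray at height $\|x\|^2$. For the iteration (1.1), (1.2), put

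$$\Lambda_k=\sum_{i<k}1/\gamma_i,\qquad D_k=\|x_0\|^2-\|x_k\|^2,\qquad \Gamma_k=(\Lambda_k,D_k)+\Gamma(H_k,x_k).$$

The first two edges of $\Gamma_k$ have lengths $1/\gamma_k$ and $\xi_k^2$. The rest is a translate of $\Gamma(H_{k+1},P_kx_k)$. This is the classical relation between BFGS and conjugate gradients [8]. Indeed, $z_1=P_kx_k$ and $l_jH_kz_j=b_j-b_{j-1}$ for $1\le j<d$, and replacing $H_k$ by $H_{k+1}$ only deletes the term $b_0$.

The next lemma shows that an inexact step moves the staircase very little. The transformation (4.3) in its proof is Krein's rule for adding an eigenvalue to a string, also known as double commutation [4], [5]. We derive it directly.

**Lemma 4.1.** *Assume (1.5), and let $a_1,a_2>0$ satisfy $a_1a_2\ge2\rho$. Every point of $\Gamma_{k+1}$ is within $a_1$ horizontally and $a_2$ vertically of some point of $\Gamma_k$.*

*Proof:* Move the origin to the end of the second edge of $\Gamma_k$, so that the rest of $\Gamma_k$ is $\Gamma=\Gamma(H_{k+1},P_kx_k)$. In this proof $d,l_j,m_j,Q_j,S_j,L_j,M_j$ refer to $\Gamma$.

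We have $x_{k+1}=P_kx_k+\zeta u_k$ with $\zeta=\tau_k\xi_k$. The vector $u_k$ is an eigenvector of $H_{k+1}$ with eigenvalue $h=1/\alpha_k\ge1/\rho$. We may assume $\zeta>0$. The path $\Gamma_{k+1}$ starts at $(0,-\zeta^2)$, which lies on $\Gamma_k$.

Along $\Gamma$ solve

$$dS=Q\,dL,\qquad dQ=-hS\,dM,\qquad dX=Q^2dL,\qquad dY=hS^2dM,$$

starting from $S=0$, $Q=1$, $X=Y=1/(h\zeta^2)$. Then $X,Y>0$ and $X-Y=SQ$. By (4.1), $S=S_j(h)$ and $Q=Q_j(h)$ at the corner $(L_j,M_j)$. Define

$$\hat L=L-S^2/X,\qquad \hat M=M-Q^2/(hY).\tag{4.3}$$

Apply (4.2) to $(H_{k+1},x_{k+1})$. For $j\le d$, the corresponding corner of $\Gamma_{k+1}$ has abscissa

$$\sup_c\Big\{\sum_{i<j}\big(2c_i-c_i^2/l_i\big)-h\zeta^2\Big(\sum_{i<j}c_iQ_i(h)\Big)^2\Big\}$$

and height

$$M_j-\min_c\Big\{\sum_{i<j}c_i^2/m_i+\zeta^2\Big(Q_j(h)+h\sum_{i<j}c_iS_{i+1}(h)\Big)^2\Big\}.$$

By the Sherman–Morrison formula, these are the values of $\hat L$ and $\hat M$ at $(L_j,M_j)$. Letting $l_d\uparrow\infty$ in the first expression with $j=d+1$ shows that the next abscissa is the limit of $\hat L$ along the final ray.

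Differentiation gives $d\hat L=(Y/X)^2dL$ and $d\hat M=(X/Y)^2dM$. So (4.3) maps $\Gamma$ monotonically into $\Gamma_{k+1}$. If $Q_d(h)=0$, the map is onto. Otherwise it misses only the last vertical edge and the final ray.

Suppose that the lemma fails at $Z=(L^*,M^*)\in\Gamma_{k+1}$. The monotone path $\Gamma_k$ runs from $(0,-\zeta^2)$ to $(\infty,M_d)$ and misses the closed box about $Z$. It therefore contains a point $Z'=(L',M')$ with

(i) $L'>L^*+a_1$ and $M'<M^*-a_2$, or

(ii) $L'<L^*-a_1$ and $M'>M^*+a_2$.

We may take $Z'\in\Gamma$, replacing it by the origin in case (ii) if necessary. First let $Z$ be the image of $Z''\in\Gamma$. In both cases $Z''$ comes after $Z'$.

In case (i), $S^2/X=L-\hat L>a_1$ between $Z'$ and $Z''$. There $T=-Q/S$ satisfies $dT=h\,dM+T^2dL\ge h\,dM$. Since $X/S^2+T=Y/S^2>0$,

$$-T<\frac1{a_1},\qquad T-\frac{Q^2}Y=\frac{T\,X/S^2}{X/S^2+T}<\frac1{a_1}.$$

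Hence

$$ha_2<h(M^*-M')\le(T-Q^2/Y)(Z'')-T(Z')<2/a_1,$$

a contradiction.

In case (ii), $Q^2/Y>ha_2$ between the two points. There $U=S/Q$ satisfies $dU\ge dL$ and $Y/Q^2+U=X/Q^2>0$. In the same way,

$$a_1<L^*-L'\le(U-S^2/X)(Z'')-U(Z')<2/(ha_2),$$

again a contradiction.

Finally, suppose that $Z$ is not an image. In case (i), $S^2/X>a_1$ from $Z'$ onwards, and $T\to0$ on the ray. Thus $ha_2<h(M_d-M')\le-T(Z')<1/a_1$, which is impossible. In case (ii), $Z$ lies on the last vertical edge. Then the images of distant points of the ray also satisfy (ii), which we have excluded. ∎

Our examples are weighted versions of the usual tridiagonal worst-case function [9]. In the original variables $x=(x^{(0)},\dots,x^{(n-1)})$, with $x^{(n)}=0$, let

$$f(x)=\frac12\sum_{j=0}^{n-1}\frac{(x^{(j)}-x^{(j+1)})^2}{m_j}-x^{(0)},\qquad x_0=0,\quad H_0=I.\tag{4.4}$$

The $j$-th conjugate gradient iterate has $x^{(i)}=m_i+\dots+m_{j-1}$ for $i<j$, and zeros elsewhere. Its value is $-\frac12(m_0+\dots+m_{j-1})$, and for $j<n$ its gradient has norm one. So $\Gamma_0$ has horizontal edges of length one and vertical edges $m_0,\dots,m_{n-1}$. From now on $M_j$ refers to $\Gamma_0$.

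Suppose $\kappa\ge130\rho n^4K^2$, and take

$$\beta=8\rho n^2K^2,\qquad W=\frac\kappa{2n^2},\qquad m_0,\dots,m_{n-2}\in\{3\beta,W\},\qquad m_{n-1}=(n+1)W.\tag{4.5}$$

Then $W\ge8\beta$, $A\preceq(4/\min_j m_j)I\preceq I$, and $\operatorname{tr}A^{-1}\le nM_n\le\kappa$. So (1.4) holds.

**Theorem 4.2.** *Let $n\ge2$, $\rho\ge1$ and $\kappa\ge\max(3,\,130\rho n^4K^2)$. In (4.5), for $j\le n-2$, take $m_j=3\beta$ if $n-j$ is even and $m_j=W$ otherwise. Then, for all sequences $\theta_k,\alpha_k$ satisfying (1.5), the iteration on (4.4) has*

$$N\ge\Big\lfloor\frac n2\Big\rfloor\,\frac{\log\big(\kappa/(130\rho n^4K^2)\big)}{2\log(\rho\varphi)}.$$

*Proof:* We may assume $\varepsilon=1/2$ and $N\le nK$. Apply Lemma 4.1 repeatedly with $a_1=1/(4nK)$ and $a_2=8\rho nK$. For $k\le N$, every point $(L,M)\in\Gamma_k$ is within $1/4$ horizontally and $\beta$ vertically of a point of $\Gamma_0$. Thus, for $0\le j\le n$,

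$$L<j+\tfrac34\ \Rightarrow\ M\le M_j+\beta,\qquad L>j+\tfrac14\ \Rightarrow\ M\ge M_j-\beta.\tag{4.6}$$

Since $D_N\ge M_n/2\ge M_{n-1}+W$, we have $\Lambda_N\ge n-\frac14$. For $0\le j<n$ define $k_j$ by

$$\Lambda_{k_j}<j+\tfrac12\le\Lambda_{k_j+1},$$

and put $k_n=N$. For $k=k_j$ with $j<n$, the path $\Gamma_k$ contains the points

$$(j+\tfrac12,D_k),\qquad(\Lambda_{k+1},D_k),\qquad(\Lambda_{k+1},D_k+\xi_k^2).$$

Apply (4.6) to them in turn, using $m_j>2\beta$. This gives

$$|D_{k_j}-M_j|\le\beta,\qquad \Lambda_{k_j+1}\le j+\tfrac54,\qquad \xi_{k_j}^2\le m_j+2\beta.\tag{4.7}$$

For each of the $\lfloor n/2\rfloor$ indices $j=n-2,n-4,\dots$, we therefore have $\xi_{k_j}^2\le5\beta$ and $D_{k_{j+2}}-D_{k_j}\ge W$. By (2.4),

$$(\rho\varphi)^{2(k_{j+2}-k_j)}\ge\frac W{5\varphi\beta}\ge\frac\kappa{130\rho n^4K^2}.$$

Take logarithms and sum over these $j$. ∎

*Remark 4.1.* By Lemma 2.1, no choice of $t\le0$ and no fixed region $[\rho_1,\rho_2]$ removes the order $n\log\kappa$ from Sheng's methods with bisection. His Algorithms 3.1 and 3.2 use $\alpha_k=1$ or

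$$\alpha_k=1+\frac{(g_{k+1}^Ts_k)^2}{s_k^Ty_k}\le1+2(f_0-f^*).$$

Theorem 4.2 is unaffected if the linear term in (4.4) is multiplied by a small constant. It therefore applies to these algorithms with $\rho$ arbitrarily close to one, whatever the region.

## 5. A Lower Bound for Unit Steps

We now show that Theorem 3.2 is sharp, so that Algorithm H does improve on unit steps for $n\ge3$. With unit steps, $\xi_k$ collapses after every large vertical edge, even when no small edge follows.

In this section $\theta_k\equiv\alpha_k\equiv1$, $\varepsilon=1/2$ and $N\le nK$. We fix $n$ and $0<\eta\le1/(30n)$, and take $\kappa$ sufficiently large.

Write $l_0(k),l_1(k),\dots$ for the horizontal edges of $\Gamma_k$, and put $\varrho_k=l_1(k)/l_2(k)$. By (2.2) and (2.3),

$$1/l_1(k)=\xi_k^2(\delta_k-e_k)\le\gamma_{k+1},\qquad \frac{l_0(k)}{l_1(k)}=(1-e_k)\,u_k^TH_k^{-1}u_k-1\ge\|v_k\|^2.$$

The same relation for the pair $(H_{k+1},P_kx_k)$, whose search direction is $w_{k+1}$, reads

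$$\varrho_k=(1-q_{k+1})\,w_{k+1}^TH_{k+1}^{-1}w_{k+1}-1\ge\|G_{k+1}w_{k+1}-q_{k+1}w_{k+1}\|^2.\tag{5.1}$$

When $\varrho_k$ is small, the iteration is close to the planar one studied in [10].

**Lemma 5.1.** *Let $2\le i<i'<N$, and let $\varrho_k\le\kappa^{-10\eta}$ for $i-1\le k<i'$. Suppose that $\nu_i\ge\kappa^{-\eta}$, and that $\kappa^{-\eta^3}\le\tan^2\psi_k\le1/4$ for $k=i,i+1$. Then $\nu_i\ge1/2$, and $\nu_k\ge\kappa^{-\eta}$ for $i\le k\le i'$.*

*Proof:* Let $i\le k<i'$ and $\nu_k\ge\kappa^{-\eta}$. Put $z=G_kw_k-q_kw_k$ and $w'=\cos\psi_k\,w_k-\sin\psi_k\,u_{k-1}$. Then

$$z\perp w',\qquad w'^TG_kw'=\nu_k,\qquad v_k=\sin\psi_k\,(q_k\cos\psi_k\,w'+z).$$

Hence $\sqrt{q_{k+1}}\le\sqrt{\nu_k}+\|z\|/\nu_k$. By (5.1),

$$\nu_k\le\lambda_k\le q_{k+1}\le\nu_k+2\kappa^{-4\eta}.\tag{5.2}$$

By (2.3) and (5.1), $\delta_k/e_k=1+\lambda_k(1+\varrho_k)/(1-q_{k+1})$. Thus $1-q_{k+1}-\varrho_k\le e_k/\delta_k\le1-\lambda_k$. Since $\tan\psi_k\tan\psi_{k+1}=\sqrt{\lambda_k/\nu_k}\;e_k/\delta_k$, we obtain

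$$|\tan\psi_k\tan\psi_{k+1}-(1-\nu_k)|\le3\kappa^{-3\eta}.\tag{5.3}$$

For $k=i$ this gives $\frac23\kappa^{-\eta^3}\le1-\nu_i\le\frac12$.

Suppose that $j\in(i,i']$ is the first index with $\nu_j<\kappa^{-\eta}$. By (5.2) and $N\le nK$, we have $1-\nu_k\ge\frac12\kappa^{-\eta^3}$ for $i\le k<j$. Dividing consecutive instances of (5.3) gives

$$\tan\psi_{k+2}\ge(1-\kappa^{-2\eta})\tan\psi_k\qquad(i\le k\le j-2).$$

So $\tan^2\psi_k\ge\frac12\kappa^{-\eta^3}$ for $i\le k\le j$. For $i\le k<j$, (5.3) now gives $\tan^2\psi_{k+1}\le3\kappa^{\eta^3}$, and therefore

$$\nu_{k+1}\ge\nu_k\cos^2\psi_{k+1}\ge\kappa^{-2\eta^3}\nu_k.$$

It follows that the $\lfloor1/(4\eta^2)\rfloor$ indices preceding $j$ exceed $i$ and have $\nu_k\le\kappa^{-\eta/2}$. By (5.2) they have $\lambda_k\le\kappa^{-\eta/3}$. Lemma 2.4 allows at most $6n/\eta+7$ such indices, which contradicts $\eta\le1/(30n)$. ∎

**Theorem 5.2.** *Fix $n\ge2$. In (4.5) take $\rho=1$, $m_0=3\beta$ and $m_1=\dots=m_{n-2}=W$. Then unit-step BFGS on (4.4) has $N\ge(n-1-o(1))K$ as $\kappa\to\infty$.*

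*Proof:* We may assume $\varepsilon=1/2$ and $N\le nK$. Then (4.6), (4.7) and $\Lambda_N\ge n-\frac14$ hold as before. Take $\mu=1/K$ and $\chi=1/10$. We construct indices $1\le t_1<\dots<t_{n-1}<N$ with

$$\Lambda_{t_j}\le j+\tfrac12,\qquad \xi_{t_j}^2\le\kappa^{16\eta},\qquad \Phi_{t_j}\le(n-j)\log K+2j,\tag{5.4}$$

and with $t_{j+1}-t_j\ge(1-17\eta)K$. By (4.7) and (2.4), $t_1=k_0+1$ satisfies (5.4). Let $t_j$ be given, with $j\le n-2$.

*Step 1: the distance $\xi$ becomes large.* Let $k'$ satisfy $\Lambda_{k'}<j+1.3\le\Lambda_{k'+1}$. By (4.6), $D_{k'}-D_{t_j}\ge W-2\beta$. So some $k''\in[t_j,k')$ has $\xi_{k''}^2\ge(W-2\beta)/N=\kappa^{1-o(1)}$. By (2.4), all $k$ in the window $[k''-\eta^3K/3,\,k'']$ satisfy

$$\xi_k^2\ge\kappa^{1-\eta^3/2},\qquad k-t_j\ge(1-17\eta)K\ge K/2.$$

By (3.3), only $O(K/\log K)$ indices are not regular. The window therefore contains four consecutive regular indices $i-2,\dots,i+1$.

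For $k=i-1,i$, (2.8) gives $\delta_k-e_k\ge\delta_k\omega_k\ge0.4$. By (2.2) and $\|x_0\|^2\le\kappa$, we also have $\xi_k(\delta_k-e_k)=v_k^TP_kx_k\le\sqrt\kappa\,\|v_k\|$. Hence $\tan^2\psi_{k+1}\ge\|v_k\|^2\ge\kappa^{-\eta^3}$ for these two $k$. Regularity gives $\nu_i\ge1/(2K)$.

Let $i'$ be the first index after $i$ with $l_1(i')>\kappa^{-11\eta}$. For $i-1\le k<i'$ we have $1/\gamma_{k+1}\le l_1(k)\le\kappa^{-11\eta}$, and so

$$\Lambda_{k+2}\le\Lambda_{k+1}+l_1(k)\le j+1.3+o(1)<j+\tfrac43.\tag{5.5}$$

As $\Lambda_N\ge n-\frac14$, the index $i'$ exists and $i'+1<N$.

*Step 2: $l_2(k)\ge1/3$ for $i-1\le k<i'$.* Put $r=n-j+1$. For $k\ge t_j$, the $r$-th largest eigenvalue of $G_k$ is at most $K^{-1/(2n)}$. Otherwise $\Phi_k\ge(n-j+\frac12)\log K$, contrary to (5.4). With $p_k=H_kP_{k-1}x_k$, let

$$\Omega_k=p_k\wedge G_kp_k\wedge\dots\wedge G_k^{r-1}p_k .$$

The vector $G_{k+1}^mp_{k+1}=\xi_k(P_kG_k)^{m+1}u_k$ equals $\xi_kP_kG_k^{m+1}u_k$ plus a combination of $P_kG_ku_k,\dots,P_kG_k^mu_k$. Since $\pi_kG_ku_k=G_kp_k$,

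$$\Omega_{k+1}=(1-\delta_k)^{-r}\big(\textstyle\bigwedge^r(P_kG_k)\big)\,\Omega_k .$$

The exterior power has norm at most $K^{-1/(2n)}$. By (2.5), for $k\ge i-1$,

$$\|\Omega_{k+1}\|\le\kappa^{n^2}K^{-K/(4n)},$$

which is smaller than any fixed power of $1/\kappa$.

By Gram–Schmidt orthogonalization, some monic polynomial $\Pi$ of degree less than $r$ satisfies $\|\Pi(H_{k+1})p_{k+1}\|\le\|\Omega_{k+1}\|^{1/r}$. Moving its zeros to the nearest points of $[1/\kappa,1]$ preserves this inequality. Then

$$\|\Pi(H_{k+1})P_kx_k\|/|\Pi(0)|\le\kappa^r\|\Omega_{k+1}\|^{1/r}\le1.$$

Thus $\Gamma_k$ comes within $1$ of its top using no horizontal edge beyond $l_{n-j}(k)$. By (4.6), these edges reach the abscissa $n-\frac14$.

Consider the $n-j-1$ intervals $[m+\frac13,m+\frac23]$, $m=j+1,\dots,n-1$. By (4.6), no horizontal edge meets two of them. By (5.5), the edges $l_0(k)$ and $l_1(k)$ meet none. So each of the $n-j-1$ edges $l_2(k),\dots,l_{n-j}(k)$ covers one whole interval. This proves Step 2, and gives $\varrho_k\le\kappa^{-10\eta}$ for $i-1\le k<i'$.

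*Step 3: the distance $\xi$ collapses.* Lemma 5.1 now applies. With (2.8) it gives

$$\kappa^{11\eta}>1/l_1(i')\ge\xi_{i'}^2\,\delta_{i'}\,\omega_{i'}\ge\tfrac12\kappa^{-4\eta}\xi_{i'}^2 .$$

Put $t_{j+1}=i'+1$. The first two conditions of (5.4) follow from (5.5) and (2.4).

If $\nu_k\ge1/K$ held throughout $[i,i']$, then (2.9) and (2.6) would give $\log(V_{i'}/V_i)\ge-O(\log^2K)$. This is impossible, because $\xi_i^2\ge\kappa^{1-\eta^3/2}$ and $\xi_{i'}^2\le2\kappa^{15\eta}$. So $\nu$ falls from at least $1/2$ to below $1/K$. By (2.7), $\Phi$ decreases by at least $\log(K/4)$, which gives the third condition. The induction is complete.

Finally, $D_N-D_{t_{n-1}}\ge W-\beta$, so (2.4) gives $N-t_{n-1}\ge(1-17\eta)K$. Hence $N\ge(n-1)(1-17\eta)K$, and $\eta$ can be arbitrarily small. ∎

## 6. Final Remarks

The term $\log\kappa$ is caused by the cap $\theta_k\le1$ itself. Let $\alpha_k\equiv1$ and allow $\theta_k\le1+\eta$, where $0<\eta\le1$. Write the exact step length as $1+z_k$. For a shortened step, (2.3) gives $z_{k+1}\le\delta_k/\tau_k^2$, so

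$$1/z_{k+1}\ge(1-\theta_k)^2(1+1/z_k).$$

While $z_k>\eta$, the choice $\theta_k=\eta/8$ raises $1/z_k$ by at least $1/2$. After at most $\lceil2/\eta\rceil$ such steps, the exact step is admissible. It lowers the dimension of the Krylov space of $(H_k,x_k)$ by one, and no step raises that dimension. Suitable steps therefore reach the minimizer within $n(\lceil2/\eta\rceil+1)$ iterations, for every $\kappa$. To gain asymptotically more than a factor two over unit-step BFGS in the worst case, a step rule must sometimes lengthen the step.

For $\rho=1$ and fixed $\varepsilon$, Theorems 3.1 and 4.2 still match to first order when $n$ grows as $\kappa^{o(1)}$. Theorem 5.2 is proved only for fixed $n$. For $\rho>1$ we do not claim that the constant in Theorem 4.2 is sharp. The upper bounds concern quadratics satisfying (1.4), and the thresholds in Algorithm H were chosen for the proof and have not been tested numerically. Lemma 4.1 uses the form (1.2) of the update, so the corresponding questions for other Broyden updates and for self-scaling methods are not settled here.

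## References

[1] Byrd, R. H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. *26*, 727–739 (1989).

[2] Davidon, W. C.: Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. *17*, 268–281 (1980).

[3] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026).

[4] Dym, H., McKean, H. P.: Gaussian processes, function theory, and the inverse spectral problem. New York: Academic Press 1976.

[5] Gesztesy, F., Teschl, G.: Commutation methods for Jacobi operators. J. Differential Equations *128*, 252–299 (1996).

[6] Hestenes, M. R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards *49*, 409–436 (1952).

[7] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731 (2024).

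[8] Nazareth, L.: A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. SIAM J. Numer. Anal. *16*, 794–800 (1979).

[9] Nesterov, Y.: Introductory lectures on convex optimization. Boston: Kluwer 2004.

[10] Powell, M. J. D.: How bad are the BFGS and DFP methods when the objective function is quadratic? Math. Prog. *34*, 34–47 (1986).

[11] Rodomanov, A.: Global complexity analysis of BFGS. arXiv:2404.15051 (2024).

[12] Rodomanov, A., Nesterov, Y.: New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. *188*, 744–769 (2021).

[13] Sheng, S.: Interpolation by conic model for unconstrained optimization. Computing *54*, 83–98 (1995).

[14] Sorensen, D. C.: The Q-superlinear convergence of a collinear scaling algorithm for unconstrained optimization. SIAM J. Numer. Anal. *17*, 84–114 (1980).

[15] Yuan, Y.: A modified BFGS algorithm for unconstrained optimization. IMA J. Numer. Anal. *11*, 325–332 (1991).
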